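# A Limit Law for Gaussian Quadrature of Heavy-Tailed Data in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** A sample of size $n$ can be reduced to $m$ scenarios by the Gaussian quadrature rule that reproduces its first $2m-1$ moments. We determine what this rule converges to in a regime where the high moments of the population do not exist. The data are real and iid, with a positive $C^1$ density whose two tails are comparable and smoothly regularly varying. The number $m$ is asymptotically proportional to the solution $h$ of $n\mathbb P(|Y|>h)=h$. The rule then converges in distribution to a random discrete measure, drawn uniformly from a circle of quadrature rules for band-limited functions. Each of these has the characteristic function of the population on an explicit interval $[-2\tau,2\tau]$, and on no larger symmetric interval. For bounded continuous costs, the approximate programs epi-converge in distribution to the corresponding random program. For Cauchy data with $m^2/n\to2\tau>0$, the limit has mass $1/(1+\tau(1+x^2))$ at each solution of $\tau x+\arctan x\in\Theta+\pi\mathbb Z$, with $\Theta$ uniform.

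## 1 Introduction

Consider the stochastic program
$$\inf_{x\in\mathbf X}\int g(y,x)\,\mathbb P(dy),\tag{1}$$
where $\mathbb P$ is the law of a real random variable $Y$. Choirat, Hess and Seri [7] study the epi-convergence of approximations of (1). Their framework covers both empirical measures built from data and Gaussian rules built from $\mathbb P$.

The two devices can also be composed. One forms the empirical measure $\mathbb P_n$ of a sample, and then replaces it by its own $m$-point Gaussian rule $\mathbb G_n$. This is the discretization proposed by Toda [20]; see [16, 15] for moment matching in scenario generation.

If $\mathbb P$ is determined by its moments and $m\to\infty$, the method of moments gives $\mathbb G_n\to\mathbb P$. With heavy tails, $\mathbb P$ has no Gaussian rule of high order and the high sample moments diverge, but $\mathbb G_n$ still exists. For Cauchy data, $m=1$ gives a point mass at the sample mean, which remains random forever, while $m=n$ gives $\mathbb P_n$, which converges to $\mathbb P$. Which program does one solve in between?

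We answer this question for iid data with a positive $C^1$ density and two comparable, smoothly regularly varying tails, at the critical growth rate of $m$. In the limit, matching moments turns into matching the characteristic function on a bounded interval, whose length we compute. This leaves one degree of freedom, a phase. The phase does not settle down, and we prove that it is asymptotically uniform.

Quadrature rules built from $\mathbb P$ are treated in [17], and the role of moment determinacy for polynomial chaos in [10]. For a finitely supported measure, $\mathbb G_n$ is the Lanczos quadrature. Its Wasserstein error is of order at most the diameter of the support divided by $m$ [6]. The bounds of [2] discount the largest points, at the price of logarithmic factors and additional terms. These are upper bounds, and they do not identify a limit.

Rakhmanov [18] and Kuijlaars [13] describe the nodes of discrete orthogonal polynomials through a constrained equilibrium problem. We use their idea, together with the superposition of equilibrium measures of [5]. However, this description holds on the scale of the whole set of nodes, where $\mathbb P$ looks like a point mass.

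Our limiting rules are classical objects. They are canonical solutions of Krein's extension problem for positive definite functions [12], they belong to de Branges' theory [8], and the function $E$ below is a continuous orthogonal polynomial in Krein's sense [9]. Spaces of entire functions arise as scaling limits of polynomial kernels in [14]. To our knowledge, the convergence of data-driven Gaussian rules to these objects, the value of the bandwidth and the law of the phase are new.

Section 2 collects preliminaries, Section 3 states the results, and Section 4 makes them explicit for Student distributions. The proofs are in Section 5, and four elementary lemmas are in Appendix A.

## 2 Preliminaries on Quadrature

For a finite measure $\mu$ on $\mathbb R$, put $s_\mu(z)=\int(y-z)^{-1}\mu(dy)$ and $\hat\mu(t)=\int e^{ity}\mu(dy)$. For an entire function $F$, put $F^*(z)=\overline{F(\bar z)}$ and $\operatorname{Re}F=(F+F^*)/2$. We call $F$ *real* if $F=F^*$.

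Let $\mu$ be finitely supported, with more than $m$ atoms. A polynomial of degree at most $m$ is *quasi-orthogonal* if it is orthogonal in $L^2(\mu)$ to all polynomials of degree at most $m-2$. These polynomials form a space of dimension two. A real one $A$ of degree exactly $m$ has simple real zeros, and the rule
$$G_A=\sum_{A(x)=0}w_x\,\delta_x,\qquad w_x=\int\frac{A(y)}{A'(x)(y-x)}\,\mu(dy),\tag{2}$$
has positive weights and the same moments as $\mu$ up to order $2m-2$ (see [1], Chapter 1).

If $A$ is also orthogonal to the polynomials of degree $m-1$, then $G_A$ is the *Gaussian rule* [11], which is exact up to order $2m-1$. In either case, integrating $(A(y)-A(z))/(y-z)$ gives
$$s_\mu(z)-s_{G_A}(z)=\frac{q_A(z)}{A(z)},\qquad q_A(z)=\int\frac{A(y)}{y-z}\,\mu(dy).\tag{3}$$

For $\tau>0$, let $\mathcal B_\tau$ be the space of entire functions satisfying $|F(z)|\le C(1+|z|)^Ne^{\tau|\operatorname{Im}z|}$ for some $C$ and $N$. By the Paley-Wiener-Schwartz theorem, these are the tempered distributions whose Fourier transform is supported in $[-\tau,\tau]$. Let $\mathcal S_\tau$ consist of the Schwartz functions whose Fourier transform has compact support in $(-\tau,\tau)$.

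## 3 Main Results

Let $Y_1,Y_2,\dots$ be iid with law $\mathbb P$, and let $\mathbb P_n=\frac1n\sum_{j\le n}\delta_{Y_j}$. Denote by $\mathbb G_n$ the $m_n$-point Gaussian rule of $\mathbb P_n$, where $(m_n)$ is deterministic. Define $h_n$ by
$$n\,\mathbb P(|Y|>h_n)=h_n.$$

**Hypothesis 1:** $\mathbb P$ has a density $f>0$ of class $C^1$. For some $\alpha>0$, one has $yf'(y)/f(y)\to-(1+\alpha)$ as $|y|\to\infty$. Moreover, $\mathbb P(\pm Y>t)/\mathbb P(|Y|>t)\to c_\pm>0$ as $t\to\infty$.

**Hypothesis 2:** $m_n/h_n\to c\in(0,\infty)$.

Every Student distribution satisfies Hypothesis 1. In general, $h_n=n^{1/(1+\alpha)+o(1)}$.

Let $a,b>0$ be such that a random variable $\xi$ with the arcsine law on $[-a,b]$ satisfies $\mathbb E(\xi^\pm)^\alpha=c_\pm$. The pair $(a,b)$ exists and is unique: the ratio of the two expectations increases continuously from $0$ to $\infty$ with $b/a$, and the scale is then determined. We set
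$$\tau=\frac{\alpha}{1+\alpha}\,\frac{c^{1+1/\alpha}}{\sqrt{ab}}.\tag{4}$$

The role of the quasi-orthogonal polynomials is played in the limit by the space
$$\mathcal N=\Big\{A\in\mathcal H_{-1}:\int AF\,d\mathbb P=0\ \text{ for all }F\in\mathcal H_1\Big\},$$
where $\mathcal H_j=\{F\in\mathcal B_\tau:(1+|y|)^jF\in L^2(\mathbb P)\}$.

**Proposition 1.** *Assume Hypothesis 1 and let $\tau>0$.*

(i) *Up to a complex factor, there is exactly one nonzero $E\in\mathcal N$ such that $E'+i\tau E\in L^2(\mathbb P)$.*

(ii) *The function $A_\theta=\operatorname{Re}(e^{i\theta}E)$ has only real simple zeros. Formula (2), with $\mu=\mathbb P$ and $A=A_\theta$, defines a probability measure $\mathbb G^\theta$. The map $\theta\mapsto\mathbb G^\theta$ is weakly continuous and one-to-one on $\mathbb R/\pi\mathbb Z$.*

(iii) *The characteristic functions of $\mathbb G^\theta$ and $\mathbb P$ coincide on $[-2\tau,2\tau]$, and on no larger symmetric interval.*

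Let $\Theta$ be uniform on $\mathbb R/\pi\mathbb Z$. The law of $\mathbb G^\Theta$ does not depend on the normalization of $E$.

**Theorem 1.** *Assume Hypotheses 1 and 2, and define $\tau$ by (4). There are random variables $\theta_n$ with values in $\mathbb R/\pi\mathbb Z$ such that:*

(i) *almost surely, the Lévy distance between $\mathbb G_n$ and $\mathbb G^{\theta_n}$ tends to $0$;*

(ii) *$\theta_n$ converges in distribution to $\Theta$, so that $\mathbb G_n$ converges in distribution to $\mathbb G^\Theta$ for the weak topology;*

(iii) *almost surely, the set of weak cluster points of $(\mathbb G_n)$ is the whole circle $\{\mathbb G^\theta\}$.*

Write $\mu g$ for the function $x\mapsto\int g(y,x)\,\mu(dy)$.

**Corollary 1.** *Assume Hypotheses 1 and 2. Let $\mathbf X$ be a closed subset of a Euclidean space. Let $g\ge0$ be lower semi-continuous on $\mathbb R\times\mathbf X$, with $g(\cdot,x)$ bounded and continuous for each $x$. Then $\mathbb G_ng$ converges in distribution to $\mathbb G^\Theta g$ for the topology of epi-convergence.*

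*If $\mathbf X$ is compact, the optimal values converge in distribution. If, in addition, $\mathbb G^\Theta g$ almost surely has a unique minimizer, measurable minimizers of $\mathbb G_ng$ converge to it in distribution.*

*Remark 1.* Hypothesis 2 is the critical regime. Assume Hypothesis 1. If $m_n/h_n\to\infty$ and $m_n<n$, then $\mathbb G_n\to\mathbb P$ almost surely. If $m_n=O(h_n)$, the number of nodes in each bounded interval almost surely stays bounded. Both facts are by-products of the proof.

*Remark 2.* The phase is uniform for the following reason. Translating the sample translates the rule. On the tails of the sample, a bounded translation is statistically undetectable. On the centre, it acts like a reweighting. The difference between translation and reweighting turns out to be a rotation of the circle $\{\mathbb G^\theta\}$ at constant speed, and the limit law must be invariant under it.

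## 4 An Application to Student Distributions

Let $\mathbb P$ be the Student distribution with an odd number $\alpha=2r-1$ of degrees of freedom. Then $f=1/|Q|^2$, where $Q(z)$ is a positive multiple of $(1-iz/\sqrt\alpha)^r$. Put
$$\varphi(x)=\tau x+r\arctan(x/\sqrt\alpha).$$

**Corollary 2.** *For these distributions, under Hypothesis 2, $\mathbb G_n$ converges in distribution to*
$$\sum_{x:\ \varphi(x)\in\Theta+\pi\mathbb Z}\frac{\pi f(x)}{\varphi'(x)}\,\delta_x.\tag{5}$$
*If $M_n$ is a measurable solution of $\min_x\int|y-x|\,\mathbb G_n(dy)$, then $\varphi(M_n)$ converges in distribution to the uniform law on $(-\pi/2,\pi/2)$.*

*Example 1.* For the standard Cauchy law, $a=b=\pi/2$ and $h_n^2\sim2n/\pi$. Hence
$$2\tau=\lim m_n^2/n,$$
and the weights in (5) are $1/(1+\tau(1+x^2))$. The computed solution $M_n$ has the limiting density
$$\frac1\pi\Big(\tau+\frac1{1+x^2}\Big)\quad\text{on }\{x:|\tau x+\arctan x|<\pi/2\}.$$
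As $\tau\to0$, this becomes the Cauchy law of the sample mean. As $\tau\to\infty$, it concentrates at the true median $0$.

## 5 Proofs

We write $h=h_n$, $m=m_n$ and $\psi=f'/f$, and we take $n$ large. Constants may change from line to line.

By Hypothesis 1, $f$ is eventually monotone and regularly varying at both ends [3], and
$$|\psi(y)|\le\frac C{1+|y|},\qquad\frac{f(y+t)}{f(y)}\le(1+|t|)^C,\qquad\Big|\frac{f(y+t)}{f(y)}-1\Big|\le\frac{C(1+|t|)^C}{1+|y|}.\tag{6}$$
Put $\sigma(t)=\alpha c_\pm|t|^{-1-\alpha}$ for $\pm t>0$, and $\sigma(0)=\infty$. Karamata's theorem and monotonicity give, for every $\Lambda>0$,
$$\min(nf(ht),\Lambda)\to\min(\sigma(t),\Lambda)\quad\text{uniformly on compact sets.}\tag{7}$$

Let $\mathcal P_n$ be the space of polynomials of degree less than $m$. The norms of $L^2(\mathbb P_n)$ and $L^2(\mathbb P)$ are denoted by $\|\cdot\|_n$ and $\|\cdot\|$.

The first lemma describes the limit spaces. The next four show that $\mathcal P_n$ converges to $\mathcal H_0$.

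**Lemma 1.** (a) *$\mathcal H_0$ is closed in $L^2(\mathbb P)$, with continuous point evaluations. Each $\mathcal H_j$ is stable under differentiation, and $\mathcal S_\tau$ is dense in $\mathcal H_0$ and in $\mathcal H_1$.*

(b) *Let $k$ be the reproducing kernel of $\mathcal H_0$ at $i$, and let $B=(z+i)k$. Then $(B,B^*)$ is a basis of $\mathcal N$. A nonzero real element of $\mathcal N$ has only real simple zeros.*

(c) *Let $\Pi$ be the orthogonal projection of $L^2(\mathbb P)$ onto $\mathcal H_0$. The operator $\mathcal JA=A'+\Pi(\psi A)$ maps $\mathcal N$ into itself, and its eigenvalues are $i\tau$ and $-i\tau$.*

*Proof.* (a) By (6), $L^2(\mathbb P)$ embeds continuously in the tempered distributions. Also, convolution with a rapidly decreasing function is bounded for each of the weighted norms. If $\hat u\in C_c^\infty$ equals $1$ near $[-\tau,\tau]$, then $F=u*F$ and $F'=u'*F$ on $\mathcal B_\tau$. This proves everything except density.

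For density, first approximate $F$ by $F(\lambda\,\cdot)$ with $\lambda\uparrow1$. This is possible since $f(y/\lambda)\le Cf(y)$ for $\lambda\in[1/2,1]$. Then multiply by $v(\varepsilon\,\cdot)$, where $v\in\mathcal S_1$ and $v(0)=1$, and let $\varepsilon\to0$.

(b) Let $k_\zeta$ be the reproducing kernel at $\zeta\in\mathbb C$. Then $\int Fk_\zeta\,d\mathbb P=F(\bar\zeta)$, and $k_\zeta(\zeta)>0$ because $1\in\mathcal H_0$. The space $(z-\bar\zeta)\mathcal H_1$ is the kernel of the evaluation at $\bar\zeta$ in $\mathcal H_0$.

Hence the elements of $\mathcal N$ that vanish at $\bar\zeta$ are exactly the multiples of $(z-\bar\zeta)k_\zeta$. This function does not vanish at $\zeta$ if $\zeta\notin\mathbb R$, and it has a simple zero there if $\zeta\in\mathbb R$. Both assertions follow.

(c) We have $\psi A\in L^2(\mathbb P)$. For $F\in\mathcal H_1$,
$$\int(\mathcal JA)F\,d\mathbb P=\int(A'Ff+AFf')\,dy=-\int AF'\,d\mathbb P=0.$$
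So $\mathcal JA\in\mathcal N$.

Suppose that $\mathcal JA=\lambda A$ with $\lambda\ne\pm i\tau$. Then $A'-\lambda A\in L^2(\mathbb P)$. The symbol of $d/dy-\lambda$ does not vanish at $\pm\tau$. We can therefore choose $u\in\mathcal S_\tau$ and a Schwartz function $v$ such that
$$A=u*A+v*(A'-\lambda A).$$
The translates of $u(-\,\cdot)$ lie in $\mathcal H_1$, so $u*(Af)=0$. Thus
$$(u*A)(y)=\int u(t)A(y-t)\Big(1-\frac{f(y-t)}{f(y)}\Big)dt.$$
By (6), this is dominated by the convolution of $|A|/(1+|y|)\in L^2(\mathbb P)$ with a rapidly decreasing function. Hence $A\in\mathcal H_0$. By (a), $\mathcal N\cap\mathcal H_0=\{0\}$, so $A=0$.

Finally, $\mathcal J$ commutes with $A\mapsto A^*$, so both $i\tau$ and $-i\tau$ are eigenvalues. ∎

Put
$$\kappa=\frac{2+\alpha}{3+\alpha},\qquad D_n=\{y:f(y)>n^{-\kappa}\}.$$
This set is an interval with endpoints $\pm n^{\kappa/(1+\alpha)+o(1)}$, which are $o(h)$.

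**Lemma 2.** *There are constants $\eta,C,N$ and events $\Omega_n$, with $\Pr(\Omega_n^c)=O(n^{-2})$, on which every $p\in\mathcal P_n$ with $\|p\|_n\le1$ satisfies*
$$|p|^2\le C/f\ \text{ on }D_n,\qquad|p(y)|\le C(1+|y|)^N\ \text{ on }[-\eta h,\eta h],\qquad|p(i)|\le C.$$

*Proof.* We may assume that $p$ is real and nonzero. Note that $|p(Y_j)|\le\sqrt n$ for all $j\le n$.

*A crude bound.* Put $\beta=2(c+1)/\eta$ and $\Lambda=12\beta$. Choose $\eta\le1/4$ so small that $\sigma(\pm5\eta)>\Lambda$, and put $\rho=\eta h$. By (7), $nf\ge\Lambda$ on $[-5\rho,5\rho]$.

Cover $[-4\rho,4\rho]$ by consecutive intervals of length $\log n$, and apply Lemma A1 with $\varepsilon=1/2$. Since $\Lambda\ge96$, outside an event of probability at most $n^{-2}$ each of these intervals contains at least $6\beta\log n$ observations at mutual distances at least $1/(8\Lambda)$.

Write $\operatorname{sinc}z=\sin z/z$. For $|y_0|\le\rho$, let
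$$F(z)=p(z)\operatorname{sinc}^{2m}\big((z-y_0)/\rho\big).$$
This function has exponential type at most $\beta$. If $M$ is the maximum of $|p|$ on $[y_0-\rho,y_0+\rho]$, then $\sup_{\mathbb R}|F|\ge M(\sin1)^{2m}$. For $|y-y_0|\ge3\rho$, Chebyshev's growth inequality gives
$$|F(y)|\le M\Big(\frac{2|y-y_0|}\rho\Big)^m\Big(\frac\rho{|y-y_0|}\Big)^{2m}\le M(2/3)^m.$$
Since $\sin^21>2/3$, the maximum of $|F|$ is attained in $[-4\rho,4\rho]$. Lemma A2 yields
$$|p(y_0)|\le\sup_{\mathbb R}|F|\le2e^{16\Lambda\log n}\sqrt n\le n^{C_1}.\tag{8}$$

*The bound on $D_n$.* Let $y_0\in D_n$, put $r_n=n^{\kappa/(2+2\alpha)}$, and let
$$F_1(z)=F(z)\operatorname{sinc}^N(z-y_0).$$
Here $N$ is so large that $r_n^N\ge n^{C_1}$, and exceeds the exponent in (6).

Cut $\mathbb R$ into cells of length $1/(2\beta+2N)$. Each cell within distance $r_n$ of $D_n$ has probability at least $n^{-\kappa}/C$. By Chernoff's bound, we may include in $\Omega_n$ the requirement that each such cell has empirical mass at least half its probability.

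Let $|F_1|$ attain its maximum at $y_1$. If $|y_1-y_0|\ge r_n$, this maximum is at most $1$ by (8). Otherwise, the cell of $y_1$ contains an observation $y$ with $p(y)^2\le C/f(y_1)$. Bernstein's inequality $\sup|F_1'|\le(\beta+N)\sup|F_1|$ (see [4]) gives $|F_1(y_1)|\le2|F_1(y)|$. By (6),
$$|F_1(y_1)|\le C(1+|y_1-y_0|)^{-N}f(y_1)^{-1/2}\le Cf(y_0)^{-1/2}.$$
As $p(y_0)=F_1(y_0)$ and $f$ is bounded, the first assertion follows in both cases.

The second assertion follows from the first on $D_n$, and from (8) outside $D_n$, where $|y|\ge r_n$. Finally, (8) and Chebyshev's growth inequality give $|p|\le3^mn^{C_1}$ on $|z|=\rho$. Lemma A3 then gives the third assertion. ∎

We now introduce the potential that produces (4). Let $I_s=s^{-1/\alpha}[-a,b]$, let $\omega_s$ be the arcsine law on $I_s$, and let
$$\gamma_s(z)=\int\log|z-t|\,\omega_s(dt)-\log(|I_s|/4).$$
This is the Green function of $I_s$. It is continuous, nonnegative, and zero on $I_s$.

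For $t>0$, we have $\int_0^\infty\omega_s((t,\infty))\,ds=t^{-\alpha}\mathbb E(\xi^+)^\alpha$, and similarly on the left. Identifying measures with their densities, we obtain
$$\int_0^\infty\omega_s\,ds=\sigma.\tag{9}$$
Further, $\gamma_s(z)=\gamma_1(s^{1/\alpha}z)$, and $\gamma_1(z)=|\operatorname{Im}z|/\sqrt{ab}+O(|z|^2)$ near $0$. Therefore
$$U_c(z):=\int_0^c\gamma_s(z)\,ds=\tau|\operatorname{Im}z|+O(|z|^2)\qquad(z\to0).\tag{10}$$

**Lemma 3.** *Almost surely, every sequence $p_n\in\mathcal P_n$ with $\|p_n\|_n$ bounded is locally uniformly bounded. Each subsequential limit $F$ lies in $\mathcal H_0$, and $\|F\|\le\liminf\|p_n\|_n$ along that subsequence.*

*Proof.* We first show that almost surely, uniformly over $\|p\|_n\le1$ and $|z|\le1$,
$$h^{-1}\log|p(hz)|\le U_c(z)+o(1).\tag{11}$$
Fix $\varepsilon>0$ and let $\nu=\int_\varepsilon^{c+2\varepsilon}\omega_s\,ds$. This measure has mass $c+\varepsilon$, support $I_\varepsilon$ and a bounded density. By (9), on $I_\varepsilon$ we have
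$$\sigma-\nu\ge\int_0^\varepsilon\omega_s\,ds\ge\chi$$
for some constant $\chi>0$.

Cut $hI_\varepsilon$ into equal intervals $J$ of length about $\sqrt h$, and let $\nu_J$ be the mean density of $\nu$ on $J/h$. By (7), $nf\ge\nu_J+\chi/2$ on $J$. By Lemma A1 and the Borel-Cantelli lemma, almost surely for large $n$, each $J$ contains at least $\nu_J|J|+2$ observations at mutual distances at least $d$. Here $d>0$ does not depend on $n$ or $J$.

Keep the $\lceil\nu_J|J|\rceil$ smallest of these in each $J$. We obtain $d$-separated observations $ht_1,\dots,ht_L$, with $L\ge m$ and $h^{-1}\sum_l\delta_{t_l}\to\nu$ weakly. Lagrange's formula gives
$$|p(hz)|\le\sqrt n\sum_j\prod_{l\ne j}\frac{|z-t_l|}{|t_j-t_l|}.$$

Replace each distance in the product by its maximum with a small $\delta>0$. This increases the numerators. By separation, it increases the logarithm of the denominator by at most
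$$2\sum_{l\ge1}\log^+\frac{\delta h}{ld}\le\frac{2\delta h}d.$$
The truncated logarithmic sums, divided by $h$, converge uniformly on compact sets. Their limit is within $O(\delta)$ of the logarithmic potential of $\nu$.

That potential equals $V=\int_\varepsilon^{c+2\varepsilon}\gamma_s\,ds$ up to an additive constant, and $0\le V\le U_{c+2\varepsilon}$. Each product is therefore at most $\exp\big(h(U_{c+2\varepsilon}(z)+O(\delta)+o(1))\big)$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (11).

For small $\varepsilon\le\eta$, (10) and (11) give $\log|p(z)|\le\tau|\operatorname{Im}z|+C\varepsilon^2h$ on $|z|=\varepsilon h$. Almost surely, $\Omega_n$ occurs for all large $n$. Lemmas 2 and A3 then give
$$|p(z)|\le C(1+|z|)^Ne^{(\tau+C\varepsilon)|\operatorname{Im}z|}\qquad(|z|\le\varepsilon h/2),$$
with $C$ independent of $\varepsilon$. This proves local boundedness and $F\in\mathcal B_\tau$. The norm inequality follows by restricting to bounded intervals, since $\mathbb P_n\to\mathbb P$ weakly. ∎

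**Lemma 4.** *Almost surely, there are real $T_n\in\mathcal P_n$ with $|T_n(Y_j)|\le1$ for $j\le n$, such that for all $z$*
$$\liminf_n|T_n(z)|\ge\sinh(\tau|\operatorname{Im}z|).$$
*Moreover, for large $n$ and all $z$, one has $|T_n(z)|\ge|\operatorname{Im}z|/(C(1+|z|^2))$.*

*Proof.* Fix $c'<c$ and $\varepsilon>0$, and let $\nu=\int_0^{c'}\omega_s\,ds$. By (9), $\nu=\sigma$ outside $I_{c'}$. By Chernoff's bound, almost surely $h^{-1}\#\{j\le n:\pm Y_j>ht\}\to c_\pm t^{-\alpha}$ for all $t>0$.

We can thus choose a polynomial $p_n$ whose zeros are all the observations outside $hI_{c'}$, together with suitable points of $hI_{c'}$, so that
$$h^{-1}\sum_{p_n(ht)=0}\delta_t\to\nu\quad\text{weakly}.$$
Its degree is $(c'+o(1))h<m$. Normalize it by $|p_n(i\varepsilon h)|=1$.

The kernel $\log(|x-t|/|i\varepsilon-t|)$ is upper semi-continuous and bounded above on $I_{c'}\times\mathbb R$. For $x\in I_{c'}$, its $\nu$-integral is $-U_{c'}(i\varepsilon)$. The portmanteau theorem therefore gives
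$$\max_{j\le n}|p_n(Y_j)|\le\exp\big(-h(U_{c'}(i\varepsilon)-o(1))\big).\tag{12}$$

Let $T=T_n$ be the Chebyshev polynomial of degree $m-1$ of the set $\{Y_1,\dots,Y_n\}$, scaled to have maximum modulus $1$ on that set. It takes the values $\pm1$ alternately at $m$ observations $y_1<\dots<y_m$.

With $W=\prod_j(z-y_j)$, we have $T/W=\pm\sum_j|W'(y_j)|^{-1}(z-y_j)^{-1}$. Take imaginary parts and compare with Lagrange's formula for $p_n$. This gives, for $\operatorname{Im}z>0$,
$$|T(z)|\ge\frac{\operatorname{Im}z}{\max_j|z-y_j|}\cdot\frac{|p_n(z)|}{\max_j|p_n(y_j)|}.$$
Almost surely, $\max_{j\le n}|Y_j|\le n^{3/\alpha}$ for large $n$. Using (12) and letting $c'\uparrow c$, we get
$$\liminf_nh^{-1}\log|T_n(i\varepsilon h)|\ge U_c(i\varepsilon).$$

By alternation, $T^{-1}([-1,1])\subset\mathbb R$. Hence $u=\log|T+\sqrt{T^2-1}|$, with the branch that makes it positive, is harmonic in the upper half-plane. It satisfies $\sinh u\le|T|\le e^u$. Harnack's inequality gives
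$$u(z)\ge\frac{\varepsilon h\operatorname{Im}z}{|z|^2+\varepsilon^2h^2}\,u(i\varepsilon h).$$
The first assertion follows from (10), on letting $n\to\infty$ and then $\varepsilon\to0$. The second follows by taking $\varepsilon=1$. ∎

Let $k_n$ be the reproducing kernel of $(\mathcal P_n,\|\cdot\|_n)$ at $i$. Thus $k_n(i)=\|k_n\|_n^2\ge1$.

**Lemma 5.** *Almost surely, $k_n\to k$ locally uniformly, $\|k_n\|_n\to\|k\|$, and*
$$\lim_{R\to\infty}\limsup_n\int_{|y|>R}|k_n|^2\,d\mathbb P_n=0.\tag{13}$$

*Proof.* Let $F\in\mathcal S_\tau$. Then $|F(z)|\le C(1+|z|)^{-4}e^{\tau'|\operatorname{Im}z|}$ for some $\tau'<\tau$. Let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}z|<v$, where $v\ge1$. Hermite's interpolation formula
$$p_n(y)=\frac1{2\pi i}\int_\Gamma\frac{F(z)}{T_n(z)}\,\frac{T_n(z)-T_n(y)}{z-y}\,dz$$
defines an element of $\mathcal P_n$. For real $y$,
$$F(y)-p_n(y)=\frac{T_n(y)}{2\pi i}\int_\Gamma\frac{F(z)\,dz}{T_n(z)(z-y)}.$$
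The second bound of Lemma 4 provides domination, and the first gives
$$\limsup_n\max_{j\le n}|F(Y_j)-p_n(Y_j)|\le Ce^{\tau'v}/\sinh(\tau v).$$

Letting $v\to\infty$ slowly with $n$, we obtain $\|F-p_n\|_n\to0$, and so $\|p_n\|_n\to\|F\|$. By Lemma 3, the sequence $(p_n)$ is a normal family. All its limits equal $F$, because $\mathbb P_n\to\mathbb P$ and $f>0$. In particular, $p_n(i)\to F(i)$.

Since $\|k_n\|_n=\sup\{|p(i)|:p\in\mathcal P_n,\ \|p\|_n\le1\}$, the density of $\mathcal S_\tau$ gives $\liminf\|k_n\|_n\ge\|k\|$. Lemma 3 gives $\limsup\|k_n\|_n\le\|k\|$.

Any subsequential limit $k_\infty$ of $(k_n)$ thus satisfies $\|k_\infty\|\le\|k\|$ and $\langle k_\infty,k\rangle=k_\infty(i)=\|k\|^2$. Hence $k_\infty=k$. Finally, (13) follows from locally uniform convergence and the convergence of the norms. ∎

**Proof of Proposition 1 and of Theorem 1 (i).** Since $\mathcal N\cap\mathcal H_0=\{0\}$, the condition on $E$ is equivalent to $\mathcal JE=-i\tau E$. So Proposition 1 (i) follows from Lemma 1 (c). Moreover, $(E,E^*)$ is a basis of $\mathcal N$. The real lines of $\mathcal N$ are therefore the lines $\mathbb RA_\theta$, $\theta\in\mathbb R/\pi\mathbb Z$.

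Every $\tau>0$ arises from some $c$ in (4), so we may use the sample to prove the rest of the Proposition.

The polynomials $B_n=(z+i)k_n$ and $B_n^*$ form a basis of the quasi-orthogonal polynomials of $\mathbb P_n$. Let $|\zeta_n|=1$, and suppose that $A_n=\operatorname{Re}(\zeta_nB_n)$ has degree $m$. This excludes only two values of $\zeta_n$. Since $B_n^*(i)=0$,
$$|A_n(i)|=\|k_n\|_n^2\ge1,\qquad|A_n(y)|\le|y+i|\,|k_n(y)|\quad(y\in\mathbb R).\tag{14}$$

Suppose that $\zeta_n\to\zeta$ along a subsequence. By Lemma 5, $A_n\to A=\operatorname{Re}(\zeta B)$ locally uniformly, and $A$ is a nonzero real element of $\mathcal N$. By Lemma 1 (b) and Hurwitz's theorem, the zeros of $A_n$ converge to those of $A$. By (13) and (14), the weights in (2) and the functions in (3) converge as well.

Thus $G_{A_n}\to G_A$ vaguely, and
$$s_{\mathbb P}-s_{G_A}=\Delta_A:=q_A/A,$$
where $G_A$ and $q_A$ are formed with $\mu=\mathbb P$.

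The rule $G_{A_n}$ integrates exactly the polynomials $T_n^2$ and $(1-T_n(y)^2/T_n(z)^2)/(y-z)$. Consequently, for $v>0$,
$$|s_{\mathbb P_n}(iv)-s_{G_{A_n}}(iv)|\le\frac2{v\,|T_n(iv)|^2}.\tag{15}$$
By Lemma 4, $\Delta_A(iv)=O(e^{-2\tau v})$ as $v\to\infty$. Since $s_\mu(iv)=i\int_0^\infty e^{-vt}\hat\mu(-t)\,dt$, Lemma A4 shows that $\hat G_A=\hat{\mathbb P}$ on $[-2\tau,2\tau]$. In particular, $G_A$ has mass $1$, and the convergence is weak. Every $\zeta$ can be obtained as such a limit, so these conclusions hold for every $\mathbb G^\theta$.

Suppose that the characteristic functions agreed on $[-2\tau-2\varepsilon,2\tau+2\varepsilon]$. For a nonzero real $u\in\mathcal S_\varepsilon$, the Schwartz function $(Au)^2$ would have the same integral under $G_A$ and $\mathbb P$. But the first integral is zero and the second is positive. This proves Proposition 1 (iii).

The weak continuity of $\theta\mapsto\mathbb G^\theta$ follows from that of the Stieltjes transforms. The functionals $A\mapsto A(i)$ and $A\mapsto q_A(i)$ are independent on $\mathcal N$, because $B^*(i)=0$, $q_{B^*}(i)=1$ and $B(i)\ne0$. Hence $\Delta_{A_\theta}(i)$ is a nonconstant Möbius function of $e^{2i\theta}$, and
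$$\theta\mapsto\Delta_{A_\theta}(i)\ \text{ is a smooth embedding of }\mathbb R/\pi\mathbb Z\text{ in }\mathbb C.\tag{16}$$
This completes the proof of Proposition 1.

From now on, choose $\zeta_n$ so that $A_n$ is the $m$-th orthogonal polynomial, with positive leading coefficient. Define $\theta_n$ by $\operatorname{Re}(\zeta_nB)\in\mathbb RA_{\theta_n}$. Every subsequence has a further subsequence along which $\zeta_n$ converges, so Theorem 1 (i) follows. ∎

**Proof of Theorem 1 (ii) and (iii).** Put $\Delta_n=s_{\mathbb P_n}-s_{\mathbb G_n}$. On the line $\operatorname{Im}z=1$, both $|\Delta_n|$ and $|\Delta_n'|$ are at most $2$. Let $\Phi:\mathbb C\to\mathbb R$ be smooth with compact support. Write $\Phi_n=\Phi(\Delta_n(i))$, and let $d\Phi_n$ be the real differential of $\Phi$ at $\Delta_n(i)$.

*Step 1: translation.* Adding $t$ to every observation replaces $\Delta_n(i)$ by $\Delta_n(i-t)$. It also replaces the density $f$ by $f(\cdot-t)$. Since $f'\in L^1$, we may differentiate the expectation of $\Phi_n$ at $t=0$ in both ways. This gives
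$$\mathbb E\,d\Phi_n[\Delta_n'(i)]=\mathbb E\Big(\Phi_n\sum_{j\le n}\psi(Y_j)\Big).\tag{17}$$

The density $f$ takes the same value at the two endpoints of $D_n$. Hence $\psi1_{D_n}$ and $\psi1_{D_n^c}$ both have mean zero under $\mathbb P$. The part of the sum in (17) coming from $D_n^c$ has variance
$$n\int_{D_n^c}\psi^2f\,dy\le Cn^{1-\kappa}\int_{D_n^c}\frac{dy}{y^2}=n^{1-\kappa-\kappa/(1+\alpha)+o(1)}.$$
This tends to $0$, because $\kappa>(1+\alpha)/(2+\alpha)$.

Let $\Delta_{n,j}$ be defined like $\Delta_n$, with $\mathbb P_n-\delta_{Y_j}/n$ in place of $\mathbb P_n$. It is independent of $Y_j$. Therefore (17) becomes
$$\mathbb E\,d\Phi_n[\Delta_n'(i)]=\mathbb EZ_n+o(1),\qquad Z_n=\sum_{j:\,Y_j\in D_n}\psi(Y_j)\big(\Phi_n-\Phi(\Delta_{n,j}(i))\big).\tag{18}$$

*Step 2: deleting one observation.* Work on $\Omega_n$, and let $y=Y_j\in D_n$. Let $K$ be the reproducing kernel of $\mathcal P_n$ at $y$, so that $K(i)=\overline{k_n(y)}$. By Lemma 2,
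$$\ell:=\frac{K(y)}n\le\frac C{nf(y)}\le Cn^{\kappa-1}\le\frac12.$$
A direct computation shows that the $m$-th orthogonal polynomial of $\mathbb P_n-\delta_y/n$ is
$$\tilde A=A_n+\frac{A_n(y)}{n(1-\ell)}\,K.$$
In particular, $\tilde A(y)=A_n(y)/(1-\ell)$ and $\tilde A(i)=A_n(i)(1+e_j)$. By (14),
$$|e_j|\le2|y+i|\,t_j,\qquad t_j:=|k_n(Y_j)|^2/n.$$

By (3) and orthogonality, $\Delta_n(i)$ and $\Delta_{n,j}(i)$ are the integrals of the same function
$$x\mapsto\frac{A_n(x)\tilde A(x)}{A_n(i)\tilde A(i)(x-i)}$$
against the two measures. Subtracting, we obtain
$$\Delta_n(i)-\Delta_{n,j}(i)=\frac{A_n(y)^2}{nA_n(i)^2(y-i)}\cdot\frac1{(1-\ell)(1+e_j)}.\tag{19}$$
If $|y+i|t_j\le1/4$, the modulus of (19) is at most $4|y+i|t_j$. Otherwise it is at most $4\le16|y+i|t_j$. By (6), the $j$-th term of $Z_n$ is thus bounded by $Ct_j$.

It follows from Lemma 2 that $|Z_n|\le C\|k_n\|_n^2\le C$ on $\Omega_n$. Outside $\Omega_n$ we have $|Z_n|\le Cn$, which contributes $o(1)$ to the expectation.

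By (13), the terms with $|Y_j|>R$ are almost surely negligible as $n\to\infty$ and then $R\to\infty$. For $|Y_j|\le R$, both $\ell$ and $e_j$ are $O(1/n)$. A Taylor expansion in (19) and Lemma 5 now show that, almost surely, along every subsequence on which $\zeta_n\to\zeta$,
$$d\Phi_n[\Delta_n'(i)]-Z_n\to d\Phi(\Delta_A(i))\,[\mathcal V(A)],$$
where $A=\operatorname{Re}(\zeta B)$ and
$$\mathcal V(A)=\Delta_A'(i)-\frac1{A(i)^2}\int\frac{\psi A^2}{y-i}\,d\mathbb P.$$
The limit depends continuously on $\zeta$, and it does not change when $A$ is multiplied by a nonzero real number. By (18) and dominated convergence,
$$\mathbb E\,d\Phi\big(\Delta_{A_{\theta_n}}(i)\big)\big[\mathcal V(A_{\theta_n})\big]\to0.\tag{20}$$

*Step 3: the vector field $\mathcal V$ is a rotation.* Let $F=\Pi(\psi A)$. Integration by parts gives
$$q_{A'}(z)=q_A'(z)-\int\frac{\psi A}{y-z}\,d\mathbb P.$$
Further,
$$A(z)q_F(z)-F(z)q_A(z)=\int A(y)\frac{F(y)-F(z)}{y-z}\,d\mathbb P-\int F(y)\frac{A(y)-A(z)}{y-z}\,d\mathbb P.$$
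The first integral vanishes, since its difference quotient belongs to $\mathcal H_1$. In the second, the difference quotient belongs to $\mathcal H_0$, so $F$ may be replaced by $\psi A$. Combining these identities, we get
$$Aq_{\mathcal JA}-(\mathcal JA)q_A=A^2\Delta_A'-\int\frac{\psi A^2}{y-z}\,d\mathbb P.$$
Thus $\mathcal V(A)$ is the derivative of $A\mapsto\Delta_A(i)$ in the direction $\mathcal JA$. Since $\mathcal JE=-i\tau E$, we have $\mathcal JA_\theta=-\tau\,\partial_\theta A_\theta$. Hence
$$\mathcal V(A_\theta)=-\tau\,\partial_\theta\Delta_{A_\theta}(i).$$

By (16), every smooth real function $H$ on $\mathbb R/\pi\mathbb Z$ has the form $H(\theta)=\Phi(\Delta_{A_\theta}(i))$. So (20) says that $\mathbb EH'(\theta_n)\to0$ for every such $H$. All nonconstant Fourier coefficients of the law of $\theta_n$ therefore tend to $0$, which proves (ii).

Finally, $\theta_n$ is a symmetric function of $Y_1,\dots,Y_n$. By (ii), the event that $\theta_n$ visits a given open arc infinitely often has positive probability. By the Hewitt-Savage law, it has probability $1$. Applying this to a countable base of arcs, and using (i), gives (iii). ∎

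**Proof of Corollary 1.** If $\mu_n\to\mu$ weakly and $x_n\to x$, then $\mu_n\otimes\delta_{x_n}\to\mu\otimes\delta_x$. Hence $\liminf(\mu_ng)(x_n)\ge(\mu g)(x)$. Also, $(\mu_ng)(x)\to(\mu g)(x)$ for each $x$.

So $\mu\mapsto\mu g$ is continuous from the weak topology to the topology of epi-convergence, which is metrizable ([19], Chapter 7). On a compact set, epi-convergence implies the convergence of minimal values, and that of minimizers when the limit has only one. We conclude by Theorem 1 and Skorokhod's representation theorem. ∎

**Proof of Remark 1.** Suppose that $m_n/h_n\to\infty$. Then (15) holds for $\mathbb G_n$, with the polynomials $T_n$ attached to the sequence $\lceil ch_n\rceil$, for every integer $c$. As $\tau\to\infty$ with $c$, we get $s_{\mathbb G_n}(iv)\to s_{\mathbb P}(iv)$ for all $v>0$, and hence $\mathbb G_n\to\mathbb P$.

Suppose that $m_n\le ch_n$. The weight of a node $x$ is the squared norm $\|\cdot\|_n^2$ of its Lagrange polynomial, which equals $1$ at $x$. By Lemma 2, applied to $\lceil ch_n\rceil$, this weight is at least $f(x)/C$ for $x\in D_n$. The weights sum to $1$, so a bounded interval contains a bounded number of nodes. ∎

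**Proof of Corollary 2.** Let $E(z)=Q(z)e^{-i\tau z}$. Then $E\in\mathcal H_{-1}$, and $E'+i\tau E=Q'e^{-i\tau z}\in L^2(\mathbb P)$. For $F\in\mathcal S_\tau$,
$$\int EF\,d\mathbb P=\int\frac{F(y)e^{-i\tau y}}{Q^*(y)}\,dy=0,$$
by moving the line of integration downwards. By Lemma 1 (a), $E\in\mathcal N$, so $E$ is the function of Proposition 1.

On $\mathbb R$ we have $E=f^{-1/2}e^{-i\varphi}$, and hence $A_\theta=f^{-1/2}\cos(\varphi-\theta)$. For $\operatorname{Im}z>0$, the residue theorem gives $q_E(z)=0$ and $q_{E^*}(z)=2\pi i/E(z)$. At a zero $x$ of $A_\theta$, the weight is therefore
$$w(x)=\frac{\pi ie^{-i\theta}}{E(x)A_\theta'(x)}=\frac{\pi f(x)}{\varphi'(x)}.$$
Since $\Theta+\pi/2$ is also uniform, this proves (5).

The function $w$ is even and strictly decreasing in $|x|$. The rule with nodes $\varphi^{-1}(\pi/2+\pi\mathbb Z)$ is symmetric, and puts mass $1/2$ on each half-line.

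For $|\vartheta|<\pi/2$, compare it term by term with the rule with nodes $\varphi^{-1}(\vartheta+\pi\mathbb Z)$. The latter has mass less than $1/2$ strictly on each side of $\varphi^{-1}(\vartheta)$, so this point is its unique median. Medians converge under weak convergence when the limit has a unique one, and the last assertion follows. ∎

## A Some Elementary Estimates

**Lemma A1.** *Let $J$ be a bounded interval on which $nf\ge\Lambda>0$, and let $0<\varepsilon<1$. With probability at least $1-\exp(-\varepsilon^2\Lambda|J|/8)$, the interval $J$ contains at least $(1-\varepsilon)\Lambda|J|$ of the points $Y_1,\dots,Y_n$ at mutual distances at least $\varepsilon/(4\Lambda)$.*

*Proof.* Examine the observations in order. Keep one if it lies in $J$ and is at distance at least $\varepsilon/(4\Lambda)$ from those already kept. While fewer than $\Lambda|J|$ have been kept, the excluded set has length at most $\varepsilon|J|/2$. The next observation is then kept with conditional probability at least $(1-\varepsilon/2)\Lambda|J|/n$. Comparison with a binomial variable and Chernoff's bound give the result. ∎

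**Lemma A2.** *Let $F$ be a real entire function of exponential type at most $\beta>0$, and suppose that $|F|$ attains its supremum over $\mathbb R$ at $y_1$. Let $z_1,\dots,z_l$ be real points within distance $R>0$ of $y_1$, at mutual distances at least $d$. If $l\ge6\beta R$, then*
$$|F(y_1)|\le2e^{2R/d}\max_j|F(z_j)|.$$

*Proof.* Interpolate $F$ at the points $z_j$. At $y_1$, the moduli of the Lagrange polynomials sum to at most
$$\sum_{j=1}^l\frac{(R/d)^{l-1}}{(j-1)!\,(l-j)!}=\frac{(2R/d)^{l-1}}{(l-1)!}\le e^{2R/d}.$$
By Bernstein's inequality, the remainder is at most $|F(y_1)|(\beta R)^l/l!$. This is at most $(e/6)^l|F(y_1)|\le|F(y_1)|/2$. ∎

**Lemma A3.** *Let $p$ be a polynomial with $|p(y)|\le C(1+|y|)^N$ on $[-\rho,\rho]$, where $C\ge1$. Suppose that $\log|p(z)|\le t|\operatorname{Im}z|+M$ on $|z|=\rho$, where $t,M\ge0$. Then, for $|z|\le\rho/2$,*
$$|p(z)|\le2^NC(1+|z|)^Ne^{(t+2M/\rho)|\operatorname{Im}z|}.$$

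*Proof.* Apply the two-constants theorem to $p(z)e^{itz}/(z+i)^N$ in the upper half-disc. The harmonic measure of the arc is
$$\frac2\pi\arctan\frac{2\rho\operatorname{Im}z}{\rho^2-|z|^2},$$
which is at most $2\operatorname{Im}z/\rho$ for $|z|\le\rho/2$. The lower half-disc is symmetric. ∎

**Lemma A4.** *If $u$ is bounded and continuous on $[0,\infty)$, and $\int_0^\infty e^{-vt}u(t)\,dt=O(e^{-Tv})$ as $v\to+\infty$, then $u=0$ on $[0,T]$.*

*Proof.* The function $v\mapsto\int_0^Te^{v(T-t)}u(t)\,dt$ is entire of exponential type. It is bounded on $\operatorname{Re}v\le0$ and on the positive real axis. By the Phragmén-Lindelöf principle it is bounded, hence constant. It tends to $0$ as $v\to-\infty$, so it vanishes identically, and so does $u$ on $[0,T]$. ∎

## References

1. N.I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, Edinburgh, 1965.
2. R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco, and A. Ray. Improved spectral density estimation via explicit and implicit deflation. arXiv:2410.21690, 2024.
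3. N.H. Bingham, C.M. Goldie, and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
4. R.P. Boas. *Entire Functions*. Academic Press, New York, 1954.
5. V.S. Buyarov and E.A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.*, 190:791–802, 1999.
6. T. Chen, T. Trogdon, and S. Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. In *Proceedings of the 38th International Conference on Machine Learning*, 2021.
7. C. Choirat, C. Hess, and R. Seri. Approximation of stochastic programming problems. In *Monte Carlo and Quasi-Monte Carlo Methods 2004*. Springer, Berlin, 2006.
8. L. de Branges. *Hilbert Spaces of Entire Functions*. Prentice-Hall, Englewood Cliffs, 1968.
9. S.A. Denisov. Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. *Int. Math. Res. Surv.*, 2006.
10. O.G. Ernst, A. Mugler, H.-J. Starkloff, and E. Ullmann. On the convergence of generalized polynomial chaos expansions. *ESAIM Math. Model. Numer. Anal.*, 46(2):317–339, 2012.
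11. G.H. Golub and J.H. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 23:221–230, 1969.
12. M.G. Krein. Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Dokl. Akad. Nauk SSSR*, 26:17–22, 1940.
13. A.B.J. Kuijlaars. Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.*, 22:306–321, 2000.
14. D.S. Lubinsky. Universality limits for random matrices and de Branges spaces of entire functions. *J. Funct. Anal.*, 256:3688–3729, 2009.
15. S. Mehrotra and D. Papp. Generating moment matching scenarios using optimization techniques. *SIAM J. Optim.*, 23:963–999, 2013.
16. A.C. Miller and T.R. Rice. Discrete approximations of probability distributions. *Management Sci.*, 29(3):352–362, 1983.
17. T. Pennanen and M. Koivu. Epi-convergent discretizations of stochastic programs via integration quadratures. *Numer. Math.*, 100:141–163, 2005.
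18. E.A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187:1213–1228, 1996.
19. R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
20. A.A. Toda. Data-based automatic discretization of nonparametric distributions. arXiv:1805.00896, 2018.
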